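# Sharp Bounds on the Number of Uncertainty Radii with a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the duality gap between a robust convex program with $m$ constraints in $n$ variables and its optimistic dual, without a Slater condition or a bounded feasible set. Two classes of constraints are treated. In the first, the constraints are affine in the uncertain parameter and are all separable or all weakly analytic. In the second, they are faithfully convex in the decision and concave in the parameter, on open convex sets containing the uncertainty sets. Let the uncertainty sets be $\rho Z_i$, where each $Z_i$ is a convex body with $0$ in its interior. We prove that primal worst equals dual best, for all finite convex objectives, at all but at most $\min\{m,n-1\}$ feasible radii $\rho$. The bound falls to $\min\{m,\lfloor n/2\rfloor\}$ when the dependence on the parameter is affine or differentiable, and to zero when the $Z_i$ are polytopes. Both bounds are sharp, and the second is attained for every shape that is not a polytope. For arbitrary convex constraints that are affine in the parameter, we show that $n$ scenario constraints give the exact robust value at all but at most $\min\{m,\lceil n/2\rceil\}$ feasible radii.

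**Key words.** Robust convex programming, optimistic dual, zero duality gap, faithfully convex functions, scenario reduction.

**AMS subject classification.** 90C25, 90C46, 90C34, 90C17

# 1 Introduction

Consider a convex program whose $i$th constraint $g_i(x,v_i)\le 0$ involves a parameter known only to lie in a compact convex set $\mathcal V_i\subseteq\mathbb R^q$. Its *robust counterpart* and its *optimistic dual* are

$$(RP)\qquad \inf\{f(x): g_i(x,v_i)\le 0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$

$$(OLD)\qquad \sup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_i g_i(x,v_i)\Big\}.$$

Their values satisfy $\operatorname{val}(RP)\ge\operatorname{val}(OLD)$. Equality is known as "primal worst equals dual best".

Beck and Ben-Tal [2] proved equality under a Slater condition. The general theory of Zhen, Kuhn and Wiesemann [19] uses Slater or compactness assumptions, and characterizations by closedness conditions appear in [5, 9, 10]. Jeyakumar, Li and Wang [10] asked for classes of programs in which no such assumption is needed. They found separable and faithfully convex constraints that depend affinely on a parameter in a polytope, and quadratic constraints whose Hessians lie in a spectral norm ball. In these cases $(RP)$ is equivalent to a program with finitely many constraints, of a kind covered by Rockafellar [15], Kummer [13] or Tseng [18].

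Truly semi-infinite programs behave differently, even with linear data. Let $g(x,v)=\langle v,x\rangle-x_1$ on $\mathbb R^2$, with $\|v\|\le\rho$, so that the robust constraint is $\rho\|x\|\le x_1$. For $f(x)=\max\{x_2,-1\}$ and $\rho=1$, the primal worst value is $0$ and the dual best value is $-1$. Yet $\rho=1$ is the only radius with a gap, although the Slater condition fails for every $\rho\ge1$.

We show that this is a general phenomenon and determine how many exceptional radii there can be. Let $\mathcal V_i=\rho Z_i$ with $0\in\operatorname{int}Z_i$, and consider radii at which $(RP)$ is feasible.

1. Suppose that the $g_i$ are affine in the parameter and are all separable or all weakly analytic in $x$. Then at most $\min\{m,\lfloor n/2\rfloor\}$ radii admit an objective with a gap. For every shape other than a polytope, every set of radii of this size occurs.
2. Suppose that the $g_i$ are faithfully convex in $x$ and concave in the parameter, on open convex sets containing the uncertainty sets. Then polytopes never give a gap. For other shapes the sharp bound is $\min\{m,n-1\}$, or $\min\{m,\lfloor n/2\rfloor\}$ if the $g_i$ are differentiable in the parameter.
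3. For arbitrary convex $g_i$ that are affine in the parameter, $n$ scenario constraints give the exact value of $(RP)$ at all but at most $\min\{m,\lceil n/2\rceil\}$ radii.

The bound $\lfloor n/2\rfloor$ has a geometric explanation. In the cases where it holds, a gap forces the dimension of the robust feasible set to fall by at least two across that radius. The results also cover more general growing families of sets.

Genericity theorems such as those in [6] perturb the data until the Slater condition holds or feasibility is lost. Here only the radius moves, and the Slater condition may fail at every radius. Reduction to $n$ constraints by Helly's theorem is classical under a Slater condition [3]. Our proofs use the idea of facial reduction [4], and our tight scenarios are related to the immobile indices of [12]. The sharpness construction builds on the known link between nonpolyhedrality and duality gaps [16].

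Section 2 collects definitions and tools. Section 3 derives necessary conditions for a gap. Section 4 proves the bounds and their sharpness. The appendix shows that two hypotheses in the concave case cannot be dropped.

# 2 Preliminaries on Convex Analysis

Throughout, $\mathcal V=(\mathcal V_1,\dots,\mathcal V_m)$ is a tuple of nonempty compact convex subsets of $\mathbb R^q$. For every tuple considered, $g_i(\cdot,v)$ is finite and convex on $\mathbb R^n$ when $v\in\mathcal V_i$, and $g_i(x,\cdot)$ is concave and continuous on $\mathcal V_i$. An *objective* is a finite convex function on $\mathbb R^n$. Put

$$G_i(x)=\max_{v\in\mathcal V_i}g_i(x,v),\qquad F(\mathcal V)=\{x:G_i(x)\le0,\ i=1,\dots,m\}.$$

We call $\mathcal V$ *feasible* if $F(\mathcal V)\neq\emptyset$. We say that $\mathcal V$ *has a gap* if it is feasible and $\operatorname{val}(RP)>\operatorname{val}(OLD)$ for some objective.

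A sequence $(x_k)$ is *almost feasible* if $\limsup_kG_i(x_k)\le0$ for every $i$. It *approaches* a set $B$ if $\operatorname{dist}(x_k,B)\to0$. The normal cone to $C$ at $v$ is $N_C(v)$, and $\dim\emptyset=-1$.

**Definition 2.1.** A point $\bar v$ of a convex set $C$ is a *polyhedral point* of $C$ if there is a polytope $Q$ with

$$\bar v\in Q\subseteq C\subseteq\bar v+\mathbb R_+(Q-\bar v).$$

Interior points are polyhedral, and so are all points of a polytope.

We write $\mathcal V\subseteq\mathcal V'$ for componentwise inclusion. We write $\mathcal V\ll\mathcal V'$ if, in addition, $\mathcal V_i\subseteq\operatorname{int}\mathcal V_i'$ whenever $\mathcal V_i$ is not a polytope. In that case there is a tuple of polytopes $\mathcal Q$ with $\mathcal V\subseteq\mathcal Q\subseteq\mathcal V'$.

**Lemma 2.1.** *Let $B\subseteq\mathbb R^n$ be nonempty and convex, let $I\subseteq\{1,\dots,m\}$, let $f$ be an objective and let $\alpha\in\mathbb R$.*

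(i) *If $f\ge\alpha$ on $B$, there is an affine $\ell\le f$ with $\ell\ge\alpha$ on $B$.*

(ii) *Either some $x\in B$ has $G_i(x)<0$ for all $i\in I$, or there are $v_i\in\mathcal V_i$ and $\lambda_i\ge0$, not all zero, with $\sum_{i\in I}\lambda_ig_i(\cdot,v_i)\ge0$ on $B$.*

(iii) *Suppose that the first alternative holds and that $f\ge\alpha$ on $\{x\in B:G_i(x)\le0,\ i\in I\}$. Then $f+\sum_{i\in I}\lambda_ig_i(\cdot,v_i)\ge\alpha$ on $B$ for some $\lambda_i\ge0$ and $v_i\in\mathcal V_i$.*

*Proof.* For (i), separate $\operatorname{epi}f$ from $B\times(-\infty,\alpha)$. The separating hyperplane is not vertical because $f$ is finite. With $G_i$ in place of $g_i(\cdot,v_i)$, parts (ii) and (iii) follow from [14, Theorem 21.1]. Sion's minimax theorem [17] then interchanges the infimum over $B$ with the maximum over the compact set $\prod_{i\in I}\mathcal V_i$. □

By part (i), a tuple with a gap has one for an affine objective, as observed in [10, Theorem 3.2].

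**Lemma 2.2.** *If $\mathcal V$ is feasible, then $\operatorname{val}(OLD)$ is the infimum of $\liminf_kf(x_k)$ over all almost feasible sequences.*

*Proof.* By the minimax theorem, $\operatorname{val}(OLD)$ is the Lagrangian dual value of $\inf\{f:G_i\le0\ \forall i\}$. By [14, Corollary 30.2.2], this value is $\lim_{\varepsilon\downarrow0}\inf\{f:G_i\le\varepsilon\ \forall i\}$. □

A finite convex function is *separable* if it is a sum of convex functions of single coordinates. It is *faithfully convex* if it is affine on a line whenever it is affine on a nontrivial segment of that line. Replacing "affine" by "constant" defines the larger class of *weakly analytic* functions. Real-analytic convex functions are faithfully convex, and nonnegative combinations of faithfully convex functions are faithfully convex.

**Lemma 2.3.** ([18, Theorem 1], [1, Theorem 5.4.2]) *Let $h_1,\dots,h_p$ be finite convex functions that are all separable or all weakly analytic. If the system $h_j\le0$, $j=1,\dots,p$, is consistent, then for every affine $\ell$,*

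$$\inf\{\ell(x):h_j(x)\le0\ \forall j\}=\sup_{\mu\ge0}\inf_x\Big\{\ell(x)+\sum_j\mu_jh_j(x)\Big\}.\tag{2.1}$$

We work under one of two hypotheses. Each refers to all the uncertainty sets under consideration.

**(A)** Each $g_i(x,\cdot)$ is affine, and (2.1) holds for every affine $\ell$ and every consistent finite system of inequalities $g_i(\cdot,v)\le0$ with $v\in\mathcal V_i$.

**(C)** There are open convex sets $\Omega_i\supseteq\mathcal V_i$ such that $g_i(\cdot,v)$ is faithfully convex for each $v\in\Omega_i$, and $g_i(x,\cdot)$ is concave on $\Omega_i$ for each $x$.

By Lemma 2.3, (A) covers constraints that are affine in the parameter and are all separable or all weakly analytic.

# 3 Conditions for Primal Worst Equals Dual Best

To a feasible tuple we attach an affine subspace $E(\mathcal V)\supseteq F(\mathcal V)$ and, for each constraint, a set of *tight* scenarios. We write $T(\mathcal V)$ for the set of indices that have a tight scenario.

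The definitions differ between the two subsections, but both have the following property.

**(M)** If $\mathcal V\subseteq\mathcal V'$ are feasible, then $E(\mathcal V')\subseteq E(\mathcal V)$, and scenarios that are tight for $\mathcal V$ remain tight for $\mathcal V'$.

## 3.1 Convex constraints & affine uncertainty

In this subsection each $g_i(x,\cdot)$ is affine. The rest of (A) is assumed only where stated.

A *scenario system* is a finite set $S$ of pairs $(i,v)$ with $v\in\mathcal V_i$. Its solution set is

$$B_S=\{x:g_i(x,v)\le0\ \ \forall(i,v)\in S\}.$$

Since $B_{S\cup S'}=B_S\cap B_{S'}$, the affine hulls of these sets have a smallest member, which we call $E(\mathcal V)$. A scenario $\bar v\in\mathcal V_i$ is *tight* if $g_i(\cdot,\bar v)$ vanishes on some $B_S$. Property (M) is immediate.

A feasible tuple is *reducible* if, for every objective $f$, some system $S$ with $|S|\le n$ satisfies $\inf_{B_S}f=\operatorname{val}(RP)$.

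**Lemma 3.1.** *Let $\mathcal V$ be feasible. Suppose that for each $i\in T(\mathcal V)$ there is a system $S_i$ with $G_i\le0$ on $B_{S_i}$. Then $\mathcal V$ is reducible.*

*Proof.* Let $S=\bigcup_iS_i$ and let $I$ be the complement of $T(\mathcal V)$. Then

$$F(\mathcal V)=\{x\in B_S:G_i(x)\le0,\ i\in I\}.$$

Suppose that the second alternative of Lemma 2.1(ii) holds on $B_S$, and add the pairs $(i,v_i)$ to $S$. On the new solution set, the terms $\lambda_ig_i(\cdot,v_i)$ are nonpositive and have a nonnegative sum, so they all vanish. Thus some $i\in I$ has a tight scenario, a contradiction. Hence the first alternative holds.

Let $\alpha=\operatorname{val}(RP)$. If $\alpha=-\infty$, the empty system suffices. Otherwise, add to $S$ the scenarios given by Lemma 2.1(iii). The resulting finitely many constraints are inconsistent with $f<\alpha$. By Helly's theorem, at most $n+1$ of these conditions are already inconsistent. One of them is $f<\alpha$, because $\mathcal V$ is feasible. □

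**Proposition 3.1.** *Let $\mathcal V$ be feasible and not reducible. Then:*

(i) *for some $i\in T(\mathcal V)$, no tight scenario is a polyhedral point of $\mathcal V_i$;*

(ii) *$\dim E(\mathcal V)\ge1$, and $\dim E(\mathcal V')\le\dim E(\mathcal V)-2$ for every feasible $\mathcal V'\gg\mathcal V$.*

*Proof.* (i) Suppose that $g_i(\cdot,\bar v)=0$ on $B_S$ and that $\bar v$ is a polyhedral point of $\mathcal V_i$. Add to $S$ the vertices of the polytope $Q$ in Definition 2.1. For $x$ in the new solution set, the affine function $g_i(x,\cdot)$ vanishes at $\bar v$ and is nonpositive on $Q$. It is therefore nonpositive on $\mathcal V_i$. So $i$ satisfies the condition of Lemma 3.1, and this cannot happen for every $i\in T(\mathcal V)$.

(ii) Write $E=E(\mathcal V)$ and $E'=E(\mathcal V')$. If $E$ is a point, then $B_S=F(\mathcal V)$ for some $S$, and Lemma 3.1 applies. Hence $\dim E\ge1$.

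Suppose that $\dim E'\ge\dim E-1$. We verify the condition of Lemma 3.1 for each $i\in T(\mathcal V)$. By the proof of (i), we may assume that $\mathcal V_i$ is not a polytope. Choose $\bar v\in\mathcal V_i\subseteq\operatorname{int}\mathcal V_i'$ and $S$ such that $\operatorname{aff}B_S=E$ and $g_i(\cdot,\bar v)=0$ on $B_S$.

Given $v\in\mathcal V_i$, write $\bar v=\theta v+(1-\theta)w$ with $w\in\mathcal V_i'$ and $0<\theta<1$. Then

$$\theta g_i(\cdot,v)+(1-\theta)g_i(\cdot,w)=0\quad\text{on }B_S.$$

Both terms are convex. So $g_i(\cdot,v)$ agrees on $B_S$ with an affine function $\ell_v:E\to\mathbb R$.

Form a system $S'$ for $\mathcal V'$ by adding to $S$ the vertices of a simplex in $\mathcal V_i'$ that has $\bar v$ in its interior. For $x\in B_{S'}$, the affine function $g_i(x,\cdot)$ is nonpositive on the simplex and zero at $\bar v$, so it is identically zero. Hence every $\ell_v$ vanishes on $\operatorname{aff}B_{S'}\supseteq E'$.

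Since $E'$ is nonempty and has codimension at most one in $E$, all the $\ell_v$ are scalar multiples of one function. Thus at most two of the inequalities $\ell_v\le0$, $v\in\mathcal V_i$, imply all the others. Adding these scenarios to $S$ gives the required $S_i$. Lemma 3.1 now makes $\mathcal V$ reducible, a contradiction. □

**Proposition 3.2.** *Assume (A). If $\mathcal V$ has a gap, then $\mathcal V$ is not reducible and $\dim E(\mathcal V)\ge2$.*

*Proof.* Take an affine objective $\ell$ with a gap. A nonnegative combination $\sum_j\mu_jg_i(\cdot,v^j)$ equals $\lambda g_i(\cdot,v)$, where $\lambda=\sum_j\mu_j$ and $v$ is a convex combination of the $v^j$. Therefore (2.1) gives

$$\inf_{B_S}\ell\le\operatorname{val}(OLD)<\operatorname{val}(RP)\quad\text{for every }S.\tag{3.1}$$

In particular, $\mathcal V$ is not reducible.

Suppose that $\dim E(\mathcal V)\le1$. By (3.1), $\ell$ is not constant on $E(\mathcal V)$. Choose $z\in E(\mathcal V)$ with $\ell(z)$ strictly between the two optimal values. Since $z\notin F(\mathcal V)$, some $B_S\subseteq E(\mathcal V)$ omits $z$. This $B_S$ is an interval containing $F(\mathcal V)$, so $\ell>\ell(z)$ on it. This contradicts (3.1). □

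## 3.2 Faithfully convex constraints & concave uncertainty

We now assume (C). Finite reduction can fail here at every radius. For example, $vx-v^2\le0$ for all $|v|\le\rho$ forces $x=0$, while any finitely many of these inequalities hold on a neighbourhood of $0$. We therefore work with almost feasible sequences.

**Lemma 3.2.** *Let $h\ge0$ be faithfully convex with a nonempty zero set $M$. Then $M$ is affine, and $h(x_k)\to0$ implies that $(x_k)$ approaches $M$.*

*Proof.* The convex set $M$ contains the line through any two of its points, so it is affine. The function $h$ is invariant under translations parallel to $M$ [14, Theorem 8.8]. On an orthogonal complement of $M$ it has a unique minimizer. By convexity, minimizing sequences in that complement converge to this minimizer. □

**Lemma 3.3.** *Let $E=x_0+E_0$, where $E_0$ is a linear subspace, and let $\pi$ be the orthogonal projection onto $E$. Suppose that $g_i(\cdot,\bar v)$ is affine on $E$ for some $\bar v\in\Omega_i$. Then*

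$$g_i(x+d,v)=g_i(x,v)+s(d,v)\qquad(x\in\mathbb R^n,\ d\in E_0,\ v\in\Omega_i),$$

*where $s$ is linear in $d$ and affine in $v$. If $(x_k)$ approaches $E$, then $g_i(x_k,\cdot)-g_i(\pi x_k,\cdot)\to0$ uniformly on compact subsets of $\Omega_i$.*

*Proof.* Given $v\in\Omega_i$, write $\bar v=\theta v+(1-\theta)w$ with $w\in\Omega_i$ and $0<\theta<1$. The function

$$\theta g_i(\cdot,v)+(1-\theta)g_i(\cdot,w)-g_i(\cdot,\bar v)$$

is convex and nonpositive on $E$, hence constant there. So $g_i(\cdot,v)$ is affine on $E$, and [14, Theorem 8.8] gives the identity with $s$ linear in $d$.

The function $s(d,\cdot)=\lim_{t\to\infty}g_i(td,\cdot)/t$ is concave, and so is its negative $s(-d,\cdot)$. It is therefore affine. Finally,

$$g_i(x_k,v)-g_i(\pi x_k,v)=g_i(x_0+x_k-\pi x_k,v)-g_i(x_0,v),$$

and $g_i$ is jointly continuous on $\mathbb R^n\times\Omega_i$ [14, Theorem 35.1]. □

**Lemma 3.4.** *Let $\bar v$ be a polyhedral point of a compact convex set $C$. Let $\phi$ be finite and convex on an open convex set containing $C$, with $\phi(\bar v)=0$. Put*

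$$\psi(u)=\max_{v\in C}\{\langle u,v-\bar v\rangle-\phi(v)\}.$$

*If $\psi(u_k)\to0$, then a subsequence of $(u_k)$ approaches $p+N_C(\bar v)$ for some $p\in\partial\phi(\bar v)$. This set is a polyhedron on which $\psi=0$.*

*Proof.* Take $Q$ as in Definition 2.1. Let $v_k$ minimize

$$\phi(v)-\langle u_k,v-\bar v\rangle+\|v-\bar v\|^2$$

over $Q$. Comparison with $\bar v$ gives $\|v_k-\bar v\|^2\le\psi(u_k)\to0$. The optimality condition reads

$$u_k\in p_k+2(v_k-\bar v)+N_Q(v_k),\qquad p_k\in\partial\phi(v_k).$$

Since $Q$ is a polytope, $N_Q(v_k)\subseteq N_Q(\bar v)=N_C(\bar v)$ for large $k$, and this cone is polyhedral. The $p_k$ are bounded, so a subsequence converges to some $p\in\partial\phi(\bar v)$. The subgradient inequality gives $\psi=0$ on $p+N_C(\bar v)$. □

Let $\mathcal V$ be feasible. Define:

- $E=E(\mathcal V)$, the common zero set of the affine functions that tend to $0$ along every almost feasible sequence;
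- $W=W(\mathcal V)$, the common kernel of the linear functions that are bounded along every almost feasible sequence.

Then $E$ is the smallest affine subspace approached by all almost feasible sequences, and $F(\mathcal V)\subseteq E$. Fix $x_0\in F(\mathcal V)$, write $E=x_0+E_0$, and let $\pi$ be the orthogonal projection onto $E$. We have $W\subseteq E_0$. Every linear function vanishing on $W$ is bounded along almost feasible sequences.

A scenario $\bar v_i\in\mathcal V_i$ is now called *tight* if $g_i(\cdot,\bar v_i)$ vanishes on $E$. Enlarging $\mathcal V$ can only remove almost feasible sequences. Hence (M) holds, and $W(\mathcal V')\subseteq W(\mathcal V)$ whenever $\mathcal V\subseteq\mathcal V'$ are feasible.

For a tight $\bar v_i$, Lemma 3.3 gives

$$g_i(y,v)=\langle A_i(y-x_0),v-\bar v_i\rangle-\phi_i(v)\qquad(y\in E,\ v\in\Omega_i).\tag{3.2}$$

Here $\phi_i=-g_i(x_0,\cdot)$ is convex and $\phi_i(\bar v_i)=0$. The linear map $A_i:E_0\to\mathbb R^q$ is given by $A_id=\nabla_vs(d,v)$, so it does not depend on the choice of $\bar v_i$.

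**Proposition 3.3.** *Assume (C). If $\mathcal V$ has a gap, then some $i\in T(\mathcal V)$ has all three of the following properties:*

(a) *no tight scenario is a polyhedral point of $\mathcal V_i$;*

(b) *$\operatorname{rank}A_i\ge2$;*

(c) *$A_i$ does not vanish on $W$.*

*Proof.* Suppose that each $i\in T=T(\mathcal V)$ fails one of these properties. Fix a tight $\bar v_i$ for each, choosing a polyhedral point when possible. Put

$$B=\{y\in E:G_i(y)\le0,\ i\in T\}.$$

We show that $\mathcal V$ has no gap.

*Step 1: every almost feasible sequence $(x_k)$ approaches $B$.* Subsequences are also almost feasible, so it suffices to find one subsequence that approaches $B$. For $i\in T$, put

$$u_{ik}=A_i(\pi x_k-x_0),\qquad \psi_i(u)=\max_{v\in\mathcal V_i}\{\langle u,v-\bar v_i\rangle-\phi_i(v)\}.$$

Then $\psi_i\ge0$ and $\psi_i(0)=0$. By (3.2) and Lemma 3.3, $\psi_i(u_{ik})=G_i(\pi x_k)\to0$.

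Along a subsequence, $(u_{ik})_k$ approaches a nonempty polyhedron $C_i$ on which $\psi_i=0$. There are three cases.

- If (a) fails, this is Lemma 3.4.
- If (b) fails, the range of $A_i$ is a line or a point. Take for $C_i$ the closed interval of zeros of $\psi_i$ in this range. A nonnegative convex function of one variable is bounded away from zero outside each $\varepsilon$-neighbourhood of its nonempty zero set.
- If (c) fails, then $(u_{ik})_k$ is bounded. Let $C_i$ consist of one cluster point.

Pass to a subsequence that works for all $i\in T$. Put $\mathcal Ay=(A_i(y-x_0))_{i\in T}$ and $C=\prod_{i\in T}C_i$. The polyhedron $\mathcal A(E)-C$ is closed, so it contains $0$. Thus $\mathcal A^{-1}(C)$ is a nonempty polyhedron contained in $B$. By Hoffman's error bound [8], $(\pi x_k)$ approaches it, and so does $(x_k)$.

*Step 2: some $y\in B$ has $G_i(y)<0$ for all $i\notin T$.* Otherwise Lemma 2.1 gives

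$$h=\sum_{i\notin T}\lambda_ig_i(\cdot,v_i),\qquad \lambda\ge0,\quad\lambda\ne0,$$

and an affine $\ell\le h$ with $\ell\ge0$ on $B$. Along any almost feasible sequence, Step 1 gives $\liminf_k\ell(x_k)\ge0$, while each term of $h(x_k)$ has nonpositive upper limit. Hence $\ell(x_k)$ and all these terms tend to zero.

The function $h-\ell$ is nonnegative and faithfully convex. It vanishes at $x_0$, since the constant sequence $x_0$ is almost feasible. By Lemma 3.2 and the minimality of $E$, it vanishes on $E$.

Fix $i\notin T$ with $\lambda_i>0$. Since $h$ is affine on $E$, so is $g_i(\cdot,v_i)$. By Lemma 3.3, the affine function $x\mapsto g_i(\pi x,v_i)$ tends to zero along every almost feasible sequence. It therefore vanishes on $E$. Thus $v_i$ is tight, a contradiction.

*Step 3: there is no gap.* Let $f$ be an objective with $\alpha=\operatorname{val}(RP)$ finite. We have $F(\mathcal V)=\{y\in B:G_i(y)\le0,\ i\notin T\}$. Step 2 and Lemma 2.1 give multipliers, scenarios and an affine $\ell$ such that

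$$\ell\le f+\sum_{i\notin T}\lambda_ig_i(\cdot,v_i),\qquad \ell\ge\alpha\ \text{ on }B.$$

By Step 1, $\liminf_kf(x_k)\ge\alpha$ along every almost feasible sequence. Lemma 2.2 yields $\operatorname{val}(OLD)\ge\alpha$. The case $\alpha=-\infty$ follows from weak duality. □

**Corollary 3.1.** *Assume (C), and let $\mathcal V$ have a gap. Then $\dim E(\mathcal V)\ge2$ and $W(\mathcal V)\ne\{0\}$. For every feasible $\mathcal V'\gg\mathcal V$,*

$$W(\mathcal V')\subsetneq W(\mathcal V),\qquad\dim W(\mathcal V')\le n-2.$$

*If each $g_i(x,\cdot)$ is differentiable on $\Omega_i$, then also $\dim E(\mathcal V')\le\dim E(\mathcal V)-2$.*

*Proof.* Take $i$ from Proposition 3.3. Properties (b) and (c) give the first two assertions. By (a), $\mathcal V_i$ is not a polytope, so a tight scenario $\bar v_i$ lies in $\operatorname{int}\mathcal V_i'$.

Let $(x_k)$ be almost feasible for $\mathcal V'$, and put $u_k=A_i(\pi x_k-x_0)$. By (3.2) and Lemma 3.3, we may apply Lemma 3.4 with $C=\mathcal V_i'$. The normal cone is now $\{0\}$. So every subsequence of $(u_k)$ has a further subsequence converging to a point of $\partial\phi_i(\bar v_i)$.

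In particular, $(u_k)$ is always bounded, so $W(\mathcal V')\subseteq\ker A_i$. Together with (b) and (c), this gives the displayed assertions.

In the differentiable case, $u_k\to\nabla\phi_i(\bar v_i)$ for every such sequence. Hence $A_i(y-x_0)$ is constant for $y\in E(\mathcal V')\subseteq E(\mathcal V)$. Property (b) completes the proof. □

# 4 Robust Convex Programs with Finitely Many Exceptional Radii

## 4.1 Upper bounds

**Definition 4.1.** A family $(\mathcal V(\rho))_{\rho\in J}$, with $J\subseteq\mathbb R$, is *expanding* if, whenever $\rho<\rho'$, every point of $\mathcal V_i(\rho)$ is a polyhedral point of $\mathcal V_i(\rho')$. It is *strictly expanding* if also $\mathcal V(\rho)\ll\mathcal V(\rho')$. We let $m_0\le m$ be the number of indices $i$ for which some $\mathcal V_i(\rho)$ is not a polytope.

If $0\in\operatorname{int}Z_i$, the sets $c_i+\rho Z_i$, $\rho>0$, form a strictly expanding family. Their intersections with fixed polyhedra containing the $c_i$ form an expanding family. This includes the intersection of a ball with a box.

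**Theorem 4.1. (Primal Worst equals Dual Best outside a finite set)** *Let $(\mathcal V(\rho))_{\rho\in J}$ be expanding, and assume (A) or (C). Let $\Gamma$ be the set of $\rho$ for which $\mathcal V(\rho)$ has a gap.*

(i) *$|\Gamma|\le m_0$. In particular, a tuple of polytopes never has a gap.*

(ii) *If the family is strictly expanding, then $|\Gamma|\le\min\{m_0,n-1\}$.*

(iii) *Suppose that the family is strictly expanding, and that either (A) holds, or (C) holds with each $g_i(x,\cdot)$ differentiable on $\Omega_i$. Then*

$$|\Gamma|\le\min\{m_0,\lfloor n/2\rfloor\}.$$

*Moreover, if $\rho'<\rho<\rho''$ lie in $J$ and $\rho\in\Gamma$, then*

$$\dim F(\mathcal V(\rho'))\ge\dim F(\mathcal V(\rho''))+2.\tag{4.1}$$

*Proof.* Use the definitions of Section 3.1 under (A), and those of Section 3.2 under (C). Let $\rho_1<\dots<\rho_k$ lie in $\Gamma$, and write $\mathcal V^j=\mathcal V(\rho_j)$.

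(i) By Propositions 3.1–3.3, for each $j$ there is $i_j\in T(\mathcal V^j)$ none of whose tight scenarios is a polyhedral point. In particular, $\mathcal V^j_{i_j}$ is not a polytope.

Let $l>j$. A tight scenario of $i_j$ at $\rho_j$ remains tight at $\rho_l$ by (M). It is a polyhedral point there because the family is expanding. Thus $i_l\ne i_j$, and so $k\le m_0$. The assertion on polytopes is the case of a family with one member.

(iii) By Propositions 3.1 and 3.2, or by Corollary 3.1,

$$\dim E(\mathcal V^{j+1})\le\dim E(\mathcal V^j)-2\quad(j<k),\qquad\dim E(\mathcal V^k)\ge2.$$

Hence $2k\le n$.

For (4.1), choose a tuple of polytopes $\mathcal Q$ with $\mathcal V(\rho')\subseteq\mathcal Q\subseteq\mathcal V(\rho)$. We claim that $E(\mathcal Q)=\operatorname{aff}F(\mathcal Q)$. Under (A), this holds because the vertex scenarios define $F(\mathcal Q)$. Under (C), the tuple $\mathcal Q$ has no gap by (i). Lemma 2.2, applied to $\pm\ell$ for each affine $\ell$ vanishing on $F(\mathcal Q)$, then proves the claim.

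By (M), it follows that $E(\mathcal V(\rho))\subseteq\operatorname{aff}F(\mathcal V(\rho'))$. If $\mathcal V(\rho'')$ is feasible, then

$$\dim E(\mathcal V(\rho))\ge\dim E(\mathcal V(\rho''))+2\ge\dim F(\mathcal V(\rho''))+2.$$

If it is not feasible, (4.1) follows from $\dim E(\mathcal V(\rho))\ge2$.

(ii) Under (A), this follows from (iii). Under (C), Corollary 3.1 gives $n\ge2$ when $k\ge1$. When $k\ge2$, it gives

$$n-2\ge\dim W(\mathcal V^2)>\dots>\dim W(\mathcal V^k)\ge1.$$

Hence $k\le n-1$. □

The next result needs no special class of convex functions.

**Theorem 4.2. (Exact reduction to $n$ scenarios)** *Let each $g_i(x,\cdot)$ be affine, and let the family be expanding. Then $\mathcal V(\rho)$ is reducible at all but at most $m_0$ feasible radii. If the family is strictly expanding, there are at most $\min\{m_0,\lceil n/2\rceil\}$ exceptions.*

*If the $g_i$ are also affine in $x$, then at every reducible radius $\operatorname{val}(RP)=\operatorname{val}(OLD)$ for every objective, and the dual value is attained when finite.*

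*Proof.* Suppose that $k$ feasible radii are not reducible. Proposition 3.1(i) and the argument for Theorem 4.1(i) give $k\le m_0$. In the strictly expanding case, Proposition 3.1(ii) gives $n\ge2(k-1)+1$.

For the last assertion, let $\alpha=\operatorname{val}(RP)$ be finite. Choose an affine $\ell\le f$ with $\ell\ge\alpha$ on the robust feasible set. By reducibility, $\ell\ge\alpha$ on some polyhedron $B_S$. Linear programming duality gives multipliers $\mu_{iv}\ge0$ with

$$\ell+\sum_{(i,v)\in S}\mu_{iv}g_i(\cdot,v)\ge\alpha\quad\text{on }\mathbb R^n.$$

Merge the scenarios of each constraint as in Proposition 3.2. □

Each constraint may also have its own radius.

**Corollary 4.1.** *Let $Z_i$ be compact and convex with $0\in\operatorname{int}Z_i$. Assume (A) or (C) for the tuples $(r_1Z_1,\dots,r_mZ_m)$, $r\in(0,R)^m$. Then the vectors $r$ with a gap lie in a union of $m$ Lipschitz hypersurfaces. In particular, they form a Lebesgue null set.*

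*Proof.* Order these vectors by strict inequality in every coordinate. By Theorem 4.1(i), a chain has at most $m$ members. Grouping the vectors by the length of the longest chain ending at them gives at most $m$ classes, each without comparable pairs.

If $r,r'$ lie in one class and $r-r'=h+t\mathbf 1$ with $h\perp\mathbf 1$, then $|t|\le\|h\|_\infty$. So each class lies in a Lipschitz graph over $\mathbf 1^\perp$. □

## 4.2 Sharpness

Adding unused variables, or constraints $-1\le0$, preserves a gap. The following theorem therefore shows that all three bounds of Theorem 4.1 are attained for every $m$ and every $n\ge2$.

**Theorem 4.3.** *Let $k\ge1$.*

(i) *Let $Z\subseteq\mathbb R^q$ be compact and convex, with $0\in\operatorname{int}Z$, and not a polytope. Let $0<\rho_1<\dots<\rho_k$. There are $k$ constraints in $2k$ variables, affine in $x$ and in $v$, such that $\Gamma=\{\rho_1,\dots,\rho_k\}$ for $\mathcal V_i(\rho)=\rho Z$. A single objective has a gap equal to $1$ at each of these radii.*

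(ii) *There are $k$ constraints in $k+1$ variables satisfying (C), with discs of radius $\rho$ as uncertainty sets, such that $\Gamma=\{1,\dots,k\}$.*

(iii) *There are $k$ constraints in two variables, affine in $x$ and in $v$, and an expanding family such that $\Gamma=\{1,\dots,k\}$.*

*Proof.* In each construction $x=0$ is feasible at all radii. By Theorem 4.1(i), it suffices to exhibit gaps at the $k$ stated radii.

(i) A compact convex set whose two-dimensional projections are all polygons is a polytope [11]. So $D=PZ$ is not a polygon for some linear surjection $P:\mathbb R^q\to\mathbb R^2$. Let $z$ be an accumulation point of the extreme points of $D$, and put $K=\mathbb R_+(D-z)$.

If $K$ were closed, this planar cone would be finitely generated. Then $D$ would coincide with a polygon near $z$, which is impossible. Choose $c\in\operatorname{cl}K\setminus K$. For $x=(x^1,\dots,x^k)\in(\mathbb R^2)^k$, put

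$$g_j(x,v)=\langle Pv-\rho_jz,x^j\rangle,\qquad f(x)=\sum_{j=1}^k\max\{-\langle c,x^j\rangle,-1\}.$$

Both optimal values are sums over the $k$ blocks, with terms in $[-1,0]$.

At $\rho=\rho_j$, feasibility in block $j$ implies $\langle c,x^j\rangle\le0$, so its primal value is $0$. Its Lagrangians are

$$\max\{-\langle c,x^j\rangle,-1\}+\langle w,x^j\rangle,\qquad w\in K.$$

Such a function is bounded below only if $w\in[0,1]c$, which forces $w=0$. So the dual value of the block is $-1$. By Theorem 4.1(i) with one constraint, this block has no gap at any other radius. The total gap at $\rho_j$ is therefore $1$.

(ii) Let $x=(x_0,\dots,x_k)$ and $e=(1,0)$, and put

$$g_j(x,v)=\langle v-je,(x_j,x_0)\rangle-\tfrac1j\|v-je\|,\qquad \|v\|\le\rho.$$

Fix $\rho=j$. Dividing by $\|v-je\|$ and letting $v\to je$ along the circle shows that $|x_0|\le1/j$ on the feasible set.

Now take $x_0=-1/(j-\frac12)$, with $x_l=0$ for $1\le l<j$ and $x_l=t$ for $l\ge j$. For $l<j$, the Cauchy–Schwarz inequality gives $G_l(x)\le0$. For $l\ge j$,

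$$G_l(x)\le j\sqrt{t^2+x_0^2}-lt.$$

Letting $t\to\infty$ gives an almost feasible sequence. By Lemma 2.2, the objective $x_0$ has a gap.

(iii) Fix $0<\varepsilon<k^{-2}$ and put

$$\mathcal V_j(\rho)=\{v\in\mathbb R^2_+:\|v-e\|\le\rho/j\},\qquad g_j(x,v)=v_1x_1+\varepsilon v_2(x_1+jx_2).$$

Fix $\rho=j$. Taking $v=(1-\cos t,\sin t)$, dividing by $\sin t$ and letting $t\downarrow0$ shows that $x_1+jx_2\le0$ on the feasible set.

Every nonzero coefficient vector $(a,b)=(v_1+\varepsilon v_2,\varepsilon lv_2)$ of a constraint $l$ satisfies $b<ja$:

- for $l<j$, because $b\le la$ and $a>0$;
- for $l=j$, because $v\ne0$ implies $v_1>0$;
- for $l>j$, because $a\ge1/k>\varepsilon k\ge b$.

Hence $(1,j)$ is not a nonnegative combination of coefficient vectors. The objective $-x_1-jx_2$ has primal value $0$ and dual value $-\infty$. □

# Appendix: Limits of Concave Uncertainty

The first example shows that separability cannot replace faithful convexity in (C).

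**Example A.1.** For $|v|<1$, let

$$g(x,v)=\max\{-x_1,-v^2x_1\}+vx_2.$$

This function is separable and convex in $x$. It equals $-v^2x_1+vx_2$ for $x_1\ge0$ and $-x_1+vx_2$ for $x_1\le0$, so it is concave in $v$. On $x_1\ge0$ it is a classical example from linear semi-infinite programming (see [7]).

Let $\mathcal V(\rho)=[-\rho,\rho]$ with $0<\rho<1$. The feasible set is $\mathbb R_+\times\{0\}$, so $f(x)=x_2$ has primal value $0$. A Lagrangian that is bounded below must have $\lambda v=-1$. It then tends to $-\infty$ as $x_1\to\infty$. Thus every radius has a gap.

The second example shows that (C) cannot be imposed on the uncertainty set alone.

**Example A.2.** Let $\mathcal V=[0,1]$ and

$$g(x,v)=v(1-v)\sqrt{1+x_1^2}-v(x_1+x_2).$$

On $\mathbb R^2\times[0,1]$, this function is analytic and convex in $x$, and concave in $v$. The robust constraint is $x_2\ge\sqrt{1+x_1^2}-x_1$, so $f(x)=x_2$ has primal value $0$.

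A Lagrangian that is bounded below must have $\lambda v=1$. It then equals $(1-v)\sqrt{1+x_1^2}-x_1$ with $v>0$, which is unbounded below. So there is a gap, although $\mathcal V$ is a polytope.
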